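# Finite Dependence in Logit Dynamic Games: A Zero–One Law and a Formula for the Generic Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic game, finite dependence is a property of the rivals' equilibrium choice probabilities, and these are neither explicit nor unique. We study finite-state games with logit shocks, linear-in-parameters payoffs and any fixed discount factor. We first prove a zero–one law: a polynomial equation in choice probabilities, values and parameters holds in some Markov perfect equilibrium either at every parameter value or only on a null set. We then consider games in which each player controls its own state, actions have linearly independent transitions, and payoffs contain intercepts and separate the states. Under a rank condition on the transition primitives, for almost every parameter value and in every equilibrium, the shortest horizon of finite dependence for player $i$ is $\max\{\rho_i,\,1+\max_{j\ne i}\rho_j\}$. Here $\rho_j$ is player $j$'s single-agent horizon, and horizons are defined through the rescaled weights of Hao and Kasahara (2024). In the standard entry game the horizon is exactly two, whatever the number of firms.

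## 1 Introduction

Conditional choice probability (CCP) methods estimate dynamic discrete choice models without solving the dynamic program of Rust (1987) at each parameter value (Hotz and Miller, 1993). They are simplest under *finite dependence*, when the effect of today's choice on future states can be undone within a few periods (Altuğ and Miller, 1998; Arcidiacono and Miller, 2011). Value differences then involve only a few periods of payoffs and CCPs, and nothing need be assumed about later periods. Arcidiacono and Miller (2019) enlarge this class of models by allowing signed weights on future choices. Hao and Kasahara (2024) let the weights depend on the initial state, compute them by linear algebra, and find that two periods often suffice for a single agent.

Games are harder. A player who undoes the effect of a choice on its own state must also undo its rivals' reactions, and it can do so only through their further reactions. Arcidiacono and Miller (2019) give a sufficient rank condition on the rivals' equilibrium transitions, and they obtain two-period dependence in a two-player example. They and Hao and Kasahara (2024, Section 6) observe that finite dependence in a game cannot be read from the primitives alone and may vary with the equilibrium. This leaves open whether a many-player game without a terminal action has a short horizon.

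This paper answers that question for logit games with linear-in-parameters payoffs. Suppose that each player controls its own state through actions with linearly independent transitions, that payoffs contain intercepts and separate the states, and that the transition primitives satisfy a rank condition. Then, for almost every parameter value and in every equilibrium, the shortest horizon of player $i$ is

$$\rho_i^*=\max\Big\{\rho_i,\ 1+\max_{j\ne i}\rho_j\Big\},$$

where $\rho_j$ is the horizon that player $j$ would have alone (Theorem 3). The state space grows exponentially with the number of players, but the horizon does not grow. It is two in the entry game of Aguirregabiria and Mira (2007). It is three when entry also moves productivity, under the rank conditions of Example 3.

The main obstacle is that empirical games have few parameters. Their equilibrium CCPs form a thin subset of all CCPs, so a condition that holds for generic CCPs could fail in every equilibrium. The equilibrium set may also have disconnected branches, so a calculation at weak interactions seems to say nothing about the other branches.

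Two theorems remove this obstacle. Theorem 1 is a zero–one law for every finite logit game with linear payoffs. It implies that a polynomial rank condition verified at one parameter value with a unique equilibrium holds in all equilibria at almost all parameter values. Theorem 2 shows that, under the assumptions on transitions and payoffs above, equilibrium CCPs, values and parameters satisfy no polynomial identity beyond those implied by adding up and symmetry. Both theorems apply to any polynomial rank condition, whether or not it concerns finite dependence.

The main tool is the transcendence theorem of Ax (1971). Comparing Ax's inequality with a dimension count is a standard device in the study of unlikely intersections (Bombieri, Masser and Zannier, 2007). Here the comparison places each branch of equilibria in a set that is closed under best responses. Earlier results on the generic structure of equilibria, such as Doraszelski and Escobar (2010) and Solan and Solan (2019), let the entire payoff array vary. The description of a single-agent horizon by a stabilizing rank comes from linear systems theory (Kailath, 1980) and is also used by Liu and Lin (2026b).

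Our results concern the existence of exact weights. They do not bound the size of the weights, and computing the weights still involves the full state space. Liu and Lin (2026a) show, for a related problem in games, that full rank can coexist with poor conditioning.

Section 2 presents the game and defines finite dependence. Section 3 states the two theorems on equilibrium CCPs. Section 4 derives the horizon and gives examples, and Section 5 turns to estimation. Proofs are in the Appendix.

## 2 Dynamic discrete choice game

### 2.1 Baseline model

There are $N\ge2$ players. In each period they observe a state $x$ in a finite set $\mathcal X$ and simultaneously choose actions $d_i\in\{0,\dots,D_i\}$, where $D_i\ge1$.

**Assumption 1 (Logit game).** Player $i$ receives $h_i(x,d_1,\dots,d_N)^\top\theta+\epsilon_i(d_i)$, where $h_i$ is known and $\theta\in\mathbb R^k$. The shocks are private and i.i.d. type-I extreme value with mean zero. The law of the next state depends only on the current state and actions, and not on $\theta$. The discount factor $\beta\in(0,1)$ is fixed.

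Let $\Delta$ be the set of strictly positive CCP profiles $p=(p_i(d|x))$. Suppose that player $i$ chooses $d$ and its rivals follow $p$. Write $\mathbf F^i_d(p)$ for the resulting transition matrix, and $\mathbf H^i_d(p)$ for the matrix whose row $x$ is the expectation of $h_i^\top$. Both are polynomial in $p$. A Markov perfect equilibrium at $\theta$ is a pair $(p,V)$ with $p\in\Delta$ and

$$\log p_i(d|\cdot)=\mathbf H^i_d(p)\theta+\beta\mathbf F^i_d(p)V_i-V_i\qquad\text{for all } i,d. \tag{1}$$

Equilibria exist by Brouwer's theorem. "Almost every" refers to Lebesgue measure on $\mathbb R^k$.

All results except Theorem 1 use the state structure of Hao and Kasahara (2024, Section 6).

**Assumption 2 (Player-controlled states).** The state is $x=(t,z,\omega_1,\dots,\omega_N)$. The date $t\in\{1,\dots,T\}$ moves to $\min\{t+1,T\}$. The exogenous state $z\in\mathcal Z$ has transition matrix $\mathbf G_t$. Player $j$'s state $\omega_j\in\Omega_j$ has transition matrix $\mathbf f^j_d$ when $j$ chooses $d$. Given the state and the actions, these moves are independent.

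The game is stationary if $T=1$. Otherwise payoffs and the exogenous process may change until date $T$. Later dates are read as $T$.

### 2.2 Finite dependence property

Fix a player $i$ and a profile $p$. Let $\mathbf F_{d,t}$ be the block of $\mathbf F^i_d(p)$ that leads from date $t$ to the next date. A tilde stacks the differences between actions $d\ge1$ and action $0$, so $\tilde{\mathbf F}_t$ stacks the matrices $\mathbf F_{d,t}-\mathbf F_{0,t}$.

**Definition 1.** Player $i$ has *$\rho$-period finite dependence* at date $t$ if there are matrices $\check{\mathbf W}_1,\dots,\check{\mathbf W}_\rho$ such that the recursion

$$\boldsymbol\kappa_0=\tilde{\mathbf F}_t,\qquad \boldsymbol\kappa_s=\boldsymbol\kappa_{s-1}\mathbf F_{0,t+s}+\check{\mathbf W}_s\tilde{\mathbf F}_{t+s} \tag{2}$$

ends with $\boldsymbol\kappa_\rho=0$. The *horizon* is the smallest such $\rho\ge1$. The *single-agent horizon* $\rho_j$ is defined in the same way with $\mathbf f^j_d$ in place of $\mathbf F_{d,t}$.

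The matrices $\check{\mathbf W}_s$ are the rescaled weights for which Hao and Kasahara (2024, Section 3) solve. Let $u_d=\mathbf H^i_d(p)\theta$ and $\psi_d=-\log p_i(d|\cdot)$. Equation (1) gives $V_t=u_{0,t}+\psi_{0,t}+\beta\mathbf F_{0,t}V_{t+1}$ and $0=\tilde u_t+\tilde\psi_t+\beta\tilde{\mathbf F}_tV_{t+1}$. Under Definition 1, repeated substitution expresses the differences in choice-specific values as

$$\tilde v_t=\tilde u_t+\sum_{s=1}^{\rho}\beta^s\Big[\boldsymbol\kappa_{s-1}(u_{0,t+s}+\psi_{0,t+s})+\check{\mathbf W}_s(\tilde u_{t+s}+\tilde\psi_{t+s})\Big]. \tag{3}$$

Decision weights that sum to one, as in Arcidiacono and Miller (2019), yield rescaled weights when multiplied by the masses of the two paths being compared. Our lower bound on the horizon therefore applies to them too. The converse requires dividing by those masses, and rescaled weights may load on states that neither path reaches. Representation (3) is valid either way. Example 1 gives a case in which the two notions agree.

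For a last date $\bar t$, let $\mathbf M_n$ stack the matrices $\tilde{\mathbf F}_{\bar t-s}\mathbf F_{0,\bar t-s+1}\cdots\mathbf F_{0,\bar t}$ for $s=0,\dots,n-1$. Take $\bar t=t+\rho$ and expand (2):

$$\boldsymbol\kappa_\rho=\tilde{\mathbf F}_t\mathbf F_{0,t+1}\cdots\mathbf F_{0,t+\rho}+[\check{\mathbf W}_\rho,\dots,\check{\mathbf W}_1]\,\mathbf M_\rho. \tag{4}$$

The first term is the last block of $\mathbf M_{\rho+1}$. Hence $\rho$-period finite dependence holds if and only if

$$\ker\mathbf M_\rho=\ker\mathbf M_{\rho+1}. \tag{5}$$

## 3 Equilibrium choice probabilities

### 3.1 A zero–one law

**Theorem 1.** *Let Assumption 1 hold and let $P(p,V,\theta)$ be a real polynomial. The set of $\theta$ at which some equilibrium satisfies $P=0$ is either all of $\mathbb R^k$ or a null set.*

To apply the theorem to a matrix with polynomial entries, let $P$ be the sum of the squared minors of order $r$. If the matrix has rank at least $r$ in every equilibrium at one parameter value, it has rank at least $r$ in every equilibrium at almost every parameter value. This includes equilibria that cannot be reached continuously from the starting point.

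### 3.2 Algebraic independence

We next determine which polynomials can vanish.

**Assumption 3 (Actions matter).** For each $j$ and $\omega_j$, the $D_j+1$ distributions $\mathbf f^j_d(\cdot|\omega_j)$ are linearly independent.

With two actions, this says that the two distributions differ. It excludes absorbing states.

We allow two kinds of specification.

- **(H) Heterogeneous.** For each player $i$ and action $d\ge1$, some coordinate of $\theta$ multiplies $1\{d_i=d\}$ in $i$'s payoff and appears nowhere else.
- **(S) Symmetric.** The primitives are invariant under permutations of the players. For each $d\ge1$, some coordinate of $\theta$ multiplies $1\{d_i=d\}$ in every player's payoff and appears nowhere else.

Call a pair $(i,x)$ a *cell*. In case (H), each cell forms its own *class*. In case (S), two cells are in the same class if they have the same date, exogenous state, own state and unordered list of rival states. A CCP profile or value vector is *symmetric* if it is constant on classes. In case (H) this is no restriction.

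Let $p^0$ be the uniform profile, and let $p^\theta$ be the profile of best responses to $p^0$ at $\theta$. Define

$$\mathbf A^i(p)=\mathbf H^i_1-\mathbf H^i_0+\beta(\mathbf F^i_1-\mathbf F^i_0)(\mathbf I-\beta\mathbf F^i_0)^{-1}\mathbf H^i_0,$$

with all matrices evaluated at $p$. Thus $\mathbf A^i(p)\theta$ is the gain from choosing action 1 today for a player who will choose action 0 forever after.

**Assumption 4 (Intercepts and separation).** Either (H) or (S) holds. Whenever $(i,x)$ and $(i,x')$ are in different classes, rows $x$ and $x'$ of $\mathbf A^i(p^\theta)$ differ for some $\theta$.

Separation can be checked without computing an equilibrium. It does not require the rivals' states to enter payoffs directly, as Section 4.3 shows.

**Theorem 2.** *Let Assumptions 1–4 hold. Let $P(p,V,\theta)$ be a polynomial that is nonzero at some symmetric $p\in\Delta$, some symmetric $V$ and some $\theta$, which need not satisfy (1). Then, for almost every $\theta$, $P\ne0$ in every equilibrium, symmetric or not.*

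A rank condition may therefore be verified at any convenient symmetric profile, even when the game has only a handful of parameters.

**Corollary 1.** *Let Assumptions 1–4 hold with case (H). The horizon of each player at each date, finite or infinite, takes a single value across all equilibria and almost all $\theta$. That value depends only on the matrices $\mathbf G_t$ and $\mathbf f^j_d$.*

## 4 Solving the decision weights

### 4.1 A rank condition on the primitives

For each player define

$$K_j=\ker\tilde{\mathbf f}^j,\qquad J_j=\mathbf f_0^jK_j,\qquad I^j_0=\mathbb R^{\Omega_j},\qquad I^j_{n+1}=\{g\in K_j:\mathbf f^j_0g\in I^j_n\}.$$

The space $I_n^j$ consists of the functions of $\omega_j$ whose expectation player $j$ cannot change within $n$ periods. It contains the constants. These spaces decrease with $n$, and once two consecutive ones agree, all later ones do. By (5) and Assumption 3, $I^j_n=I^j_{n+1}$ if and only if $n\ge\rho_j$.

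**Assumption 5 (Rank condition).** Each $\mathbf G_t$ is nonsingular. For each $j$ there are a set $S_j\subset\Omega_j$ with $|S_j|=\operatorname{rank}\tilde{\mathbf f}^j$, and actions $d_j(\omega)\ge1$ for $\omega\in S_j$, such that:

- (a) the square matrix $\mathbf R_j$ is nonsingular, where row $\omega$ of $\mathbf R_j$ is $\mathbf f^j_{d_j(\omega)}(\cdot|\omega)-\mathbf f^j_0(\cdot|\omega)$ if $\omega\in S_j$ and $\mathbf f^j_0(\cdot|\omega)$ otherwise;
- (b) no nonzero element of $K_j$ vanishes on $S_j$.

Apart from the condition on $\mathbf G_t$, this assumption concerns one player at a time. If $g\in K_j$, then $\mathbf R_jg$ vanishes on $S_j$ and equals $\mathbf f_0^jg$ elsewhere. So (a) implies

$$g\in K_j\ \text{ and }\ \mathbf f^j_0g=0\text{ outside }S_j\quad\Longrightarrow\quad g=0. \tag{6}$$

In particular, $\mathbf f^j_0$ is injective on $K_j$.

### 4.2 $\rho$-period finite dependence

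Fix $i$, $t$ and $z$. Write $y=\omega_{-i}$ and $K_{-i}=\bigotimes_{j\ne i}K_j$. Let $\mathbf Q$ be the block-diagonal matrix whose block $\omega_i$ is the transition matrix of $y$ under $p$, given $(t,z,\omega_i)$.

**Definition 2.** A profile $p$ is *responsive* if, for all $i,t,z$, the matrix $\mathbf Q$ is nonsingular and

$$\{W\in J_i\otimes\mathbb R^{\Omega_{-i}}:\ \mathbf QW\in K_i\otimes\mathbb R^{\Omega_{-i}}\}=(J_i\cap K_i)\otimes K_{-i}. \tag{7}$$

The rivals' actions do not affect the expectation of a function in $K_{-i}$. So the right side of (7) is contained in the left side for every $p$. Equality says that the rivals react to $\omega_i$ enough to leave no other solutions.

**Proposition 1.** *Under Assumptions 1–5, responsiveness is equivalent to $P(p)\neq0$ for a polynomial $P$ that is nonzero at some symmetric $p\in\Delta$.*

**Proposition 2.** *Under Assumptions 1, 2 and 5, every responsive $p$ satisfies, for all $n\ge1$ and $\bar t\ge n$,*

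$$\ker\mathbf M_n=\mathbb R^{\mathcal Z}\otimes I^i_n\otimes\bigotimes_{j\ne i}I^j_{n-1}. \tag{8}$$

The transition matrices of the game are not Kronecker products, because each player reacts to every state. Proposition 2 shows that the kernels nevertheless have Kronecker form and do not depend on $p$. The rivals' factors lag by one period because a choice must first change $\omega_i$ before the rivals can respond.

**Theorem 3.** *Let Assumptions 1–5 hold. For almost every $\theta$, every equilibrium is responsive, and the horizon of player $i$ at every date is exactly*

$$\rho_i^*=\max\Big\{\rho_i,\ 1+\max_{j\ne i}\rho_j\Big\}.$$

Under these assumptions one period is generically never enough. Two periods are enough for everyone exactly when every player has one-period dependence alone.

### 4.3 Examples

In the examples, actions are binary and each $\mathbf G_t$ is nonsingular. Examples 1, 3 and 4 use the payoffs

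$$d_i\Big[\alpha_i+b_i(t,z,\omega_i)^\top\gamma-\delta\,\phi\Big(\sum\nolimits_{j\ne i}d_j\Big)\Big], \tag{9}$$

where $b_i$ is one-to-one, $\phi(1)\ne\phi(0)$, and $\theta=(\alpha,\gamma,\delta)$. The intercepts are either player-specific or, in a symmetric game, common. The Appendix shows that these payoffs satisfy Assumption 4. Assumption 3 is immediate in all four examples.

**Example 1 (Entry and exit).** Let $\omega_j$ be last period's action. The game of Aguirregabiria and Mira (2007) has $T=1$, $b_i=(z,1-\omega_i)$ and $\phi(n)=\log(1+n)$. Here $K_j$ consists of the constants, so $\rho_j=1$, and Assumption 5 holds with $S_j=\{1\}$. The horizon is therefore **two** for every $N$. The null set cannot be dropped, since the horizon is one at $\delta=0$.

If $\mathbf G_t$ has positive entries, the two periods can be attained with ordinary decision weights. Let $\mathbf E$ replace a function $g(z,\omega_i,y)$ by $g(z,0,y)$. Then $\mathbf F_{0,t+2}\mathbf E=\mathbf F_{0,t+2}$ and $\tilde{\mathbf F}_{t+2}\mathbf E=0$. Multiplying $\boldsymbol\kappa_2=0$ by $\mathbf E$ shows that we may take $\check{\mathbf W}_2=0$. Every entry of $\boldsymbol\kappa_0$ is nonzero, so the weight on entry at $t+1$ is the entrywise ratio $\check{\mathbf W}_1/\boldsymbol\kappa_0$. At $t+2$, both paths stay out.

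**Example 2 (Quality ladder).** Consider a stationary symmetric game in the style of Ericson and Pakes (1995), with no exit and at least three quality levels. Investment raises quality by one step with probability $a\in(0,1)$. An independent shock lowers it by one step with probability $b\in(0,1)$. The net move is truncated at the ends of the ladder. With the same truncation,

$$(\tilde{\mathbf f}g)(\omega)=a(1-b)[g(\omega+1)-g(\omega)]+ab[g(\omega)-g(\omega-1)].$$

Solving upward from the lowest level shows that $K_j$ consists of the constants. Assumption 5 then holds with $S_j$ indexing any $|\Omega_j|-1$ independent rows of $\tilde{\mathbf f}$.

Let payoffs be $\gamma\,\pi(z,\omega_i,\omega_{-i})+\alpha d_i$ for a given profit function $\pi$ that is symmetric in the rivals. The Appendix shows that Assumption 4 holds for all $\pi$ outside finitely many hyperplanes. For each such $\pi$, the horizon is **two**.

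**Example 3 (Entry that moves productivity).** Take the transition structure of the Monte Carlo design in Hao and Kasahara (2024). The state $\omega_j=(o,\ell)$ records productivity and the last action, and productivity has transition matrix $\mathbf P_d$ under action $d$. Suppose that $\mathbf P_0$ and $\mathbf P_1$ are nonsingular, that there are at least two productivity levels, and that $\ker(\mathbf P_1-\mathbf P_0)$ contains only the constants.

Then $K_j=\{g:\mathbf P_1g(\cdot,1)=\mathbf P_0g(\cdot,0)\}$, and Assumption 5 holds with $S_j=\{\ell=1\}$. The space $I_2^j$ consists of the constants, while $I_1^j$ is larger, so $\rho_j=2$. In the game the horizon is **three**.

**Example 4 (Time to build).** Let $\omega_j$ record the last $L\ge2$ actions. Then $I^j_n$ consists of the functions that ignore the $n$ most recent actions, so $\rho_j=L$. Assumption 5 holds when $S_j$ is the set of histories whose newest and oldest actions agree. The horizon is $L+1$.

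## 5 Estimation

Let $p$ be responsive and let $\rho=\rho_i^*$. By (4), one solution for the weights is

$$[\check{\mathbf W}_\rho,\dots,\check{\mathbf W}_1]=-\tilde{\mathbf F}_t\mathbf F_{0,t+1}\cdots\mathbf F_{0,t+\rho}\,\mathbf M_\rho^{+},$$

where $+$ denotes the Moore–Penrose inverse. Substituting these weights in (3) gives value differences that are linear in $\theta$. They can be used in the logit likelihood as in Hao and Kasahara (2024, Section 4).

In a game, the weights depend on estimated CCPs, and a generalized inverse is discontinuous where the rank changes. Our results rule out this problem near the truth. Responsive profiles form an open set, $\mathbf M_\rho$ has constant rank on it by (8), and the Moore–Penrose inverse is smooth at constant rank (Golub and Pereyra, 1973). Suppose that the transition primitives are known and that $\hat p$ is consistent. Then, with probability approaching one, the weights computed at $\hat p$ satisfy Definition 1 exactly at $\hat p$ and are smooth functions of it.

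The horizon also gives a panel length beyond which assumptions about the future add nothing to identification.

**Proposition 3.** *Let Assumptions 1–5 hold with $T=1$. Let $p$ be responsive and put $\rho=\max_i\rho_i^*$. For any $(\theta',\beta')\in\mathbb R^k\times(0,1)$, the following are equivalent.*

*(i) There are vectors $V^{(0)},\dots,V^{(\rho+1)}$ such that, for all $i$, $d$ and $s=0,\dots,\rho$,*

$$\log p_i(d|\cdot)=\mathbf H^i_d(p)\theta'+\beta'\mathbf F^i_d(p)V_i^{(s+1)}-V_i^{(s)}.$$

*(ii) $p$ is an equilibrium profile of the stationary game with parameters $(\theta',\beta')$.*

Thus, in the stationary entry game and for almost every $\theta$, three periods of play with unrestricted continuation values give the same identified set as assuming that the same equilibrium is played forever.

## Appendix A. Proof

### A.1 Best responses

Let $\mathcal C$ be the set of cells, let $\mathbb V=\mathbb R^{\mathcal C}$, and let $\mathbb L$ be the space of vectors indexed by $(i,x,d)$. Write (1) as

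$$\log p=\mathbf H(p)\theta+\mathbf B(p)V.$$

The map $\mathbf B(p):\mathbb V\to\mathbb L$ is injective because each $\mathbf I-\beta\mathbf F_0^i(p)$ is invertible.

For $u\in\mathbb L$, the vector $\exp(u+\mathbf B(p)V)$ lies in $\Delta$ if and only if

$$V_i=\log\sum_d\exp\big(u_{i,d}+\beta\mathbf F^i_d(p)V_i\big)\qquad\text{for all }i. \tag{10}$$

The right side is a contraction, so (10) has a unique solution. It is analytic in $(p,u)$ by the implicit function theorem. Denote the resulting profile by $\Psi_p(u)$.

Adding an element of $\operatorname{Im}\mathbf B(p)$ to $u$ does not change $\Psi_p(u)$, and $\Psi_p(\log q)=q$ for $q\in\Delta$. Hence $\Psi_p$ induces an analytic diffeomorphism

$$\mathbb L/\operatorname{Im}\mathbf B(p)\longrightarrow\Delta. \tag{11}$$

Equilibrium profiles are the fixed points of $p\mapsto\Psi_p(\mathbf H(p)\theta)$. For fixed $\theta$, payoffs and values are bounded uniformly in $p$, so the range of this map lies in a compact subset of $\Delta$.

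### A.2 The main lemma

We use the following case of Ax (1971, Theorem 3).

> **Ax's theorem.** Let $y_1,\dots,y_l$ be real-analytic functions on an open ball, no nontrivial rational linear combination of which is constant. Let $r$ be the maximal rank of their Jacobian. Then the field $\mathbb R(y_1,\dots,y_l,e^{y_1},\dots,e^{y_l})$ has transcendence degree at least $l+r$ over $\mathbb R$.

**Lemma 1.** *Suppose that the set of $\theta$ at which some equilibrium satisfies $P=0$ is not null. Then there are $c\in\mathbb L$ and a subspace $L\subset\mathbb L$ for which the sets*

$$\mathcal M=\{p\in\Delta:\log p\in c+L\},\qquad \mathcal B=\{(p,V,\theta):p\in\mathcal M,\ \mathbf H(p)\theta+\mathbf B(p)V\in c+L\}$$

*have the following properties.*

*(a) $\mathcal M$ is closed in $\Delta$ and diffeomorphic to a Euclidean space, and $\mathcal M=\Psi_p(c+L)$ for each $p\in\mathcal M$.*

*(b) $\Psi_p(\mathbf H(p)\theta)\in\mathcal M$ for every $p\in\mathcal M$ and every $\theta\in\mathbb R^k$.*

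*(c) $P$ vanishes on $\mathcal B$.*

*Proof.* **Step 1: a branch of equilibria.** The solutions of (1) and $P=0$ form a real-analytic set. Such a set is a countable union of analytic submanifolds (Bierstone and Milman, 1988). Its projection to $\theta$ is not null, so by Sard's theorem the projection is a submersion at some point of one of these submanifolds. We obtain analytic equilibria $(p(\theta),V(\theta))$ on an open ball, along which $P=0$. Call their graph the branch.

Let $L^\perp$ be the real span of the integer vectors $\mu$ for which $\mu^\top\log p(\theta)$ is constant on the ball. Let $l=\dim L$, and let $c$ be any value of $\log p(\theta)$. The branch lies in $\mathcal B$.

**Step 2: a lower bound on dimension.** Choose $l$ coordinates of $\mathbb L$ that are linearly independent on $L$. By the definition of $L$, the corresponding coordinates of $\log p(\theta)$ satisfy the hypothesis of Ax's theorem. Let $r$ be the rank of their Jacobian.

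Choose $k-r$ coordinates of $\theta$ whose differentials complete the differentials of these functions to a spanning set. They are algebraically independent over the field in Ax's theorem, since algebraic dependence would give linear dependence of the differentials. By (1), $\log p$ is a polynomial in $(p,V,\theta)$ along the branch. The field generated by $p(\theta)$, $V(\theta)$ and $\theta$ therefore has transcendence degree at least $l+k$.

Let $Z$ be the smallest real algebraic set containing the branch. It is irreducible, because analytic functions on a ball form an integral domain. Its dimension is the transcendence degree just bounded. The singular points of $Z$ form a proper algebraic subset, so some point of the branch is nonsingular. Near that point, $Z$ is an analytic manifold $Z_0$ with

$$\dim Z_0\ge l+k$$

(Bochnak, Coste and Roy, 1998, Section 3.3).

The polynomial $P$ vanishes on $Z_0$. The adding-up constraints also hold on $Z_0$. So do the identities $p^\mu=e^{\mu^\top c}$ and $\mu^\top(\mathbf H(p)\theta+\mathbf B(p)V-c)=0$ for integer $\mu\in L^\perp$, since they are polynomial after clearing denominators. After shrinking $Z_0$ so that $p$ is positive on it, we have $Z_0\subset\mathcal B$.

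**Step 3: the bound is attained.** For $p\in\Delta$, put $e(p)=\dim(L\cap\operatorname{Im}\mathbf B(p))$. By (11), $\Psi_p(c+L)$ is a closed analytic submanifold of $\Delta$ diffeomorphic to $\mathbb R^{l-e(p)}$. It contains $\mathcal M$, because $\Psi_p(\log q)=q$.

Let $e$ be the maximum of $e(p)$ over $\Delta$, attained at $p_*$. Put $\mathcal M_*=\Psi_{p_*}(c+L)$, and consider the projection

$$Z_0\longrightarrow\mathcal M_*\times\mathbb R^k,\qquad (p,V,\theta)\mapsto(p,\theta).$$

The target has dimension $l-e+k$. Each fiber lies in an affine space of dimension $e(p)\le e$. Apply the constant rank theorem near a point of maximal rank. Since $\dim Z_0\ge l+k$, we must have $\dim Z_0=l+k$, and near that point the projection is a submersion with $e$-dimensional fibers.

There is therefore a nonempty open set $U\subset\mathcal M_*\times\mathbb R^k$ on which $p\in\mathcal M$, $e(p)=e$, and the linear system

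$$\mathbf H(p)\theta+\mathbf B(p)V\in c+L \tag{12}$$

has a solution $V$.

**Step 4: analytic continuation.** The manifold $\mathcal M_*\times\mathbb R^k$ is connected, so analytic identities extend from $U$ to all of it. In particular $\log p\in c+L$ on $\mathcal M_*$, which gives $\mathcal M_*=\mathcal M$.

Let $\Pi$ be the orthogonal projection onto $L^\perp$. The matrix $[\Pi\mathbf B(p),\ \Pi(\mathbf H(p)\theta-c)]$ has rank at most $|\mathcal C|-e$ on $U$, and hence on $\mathcal M\times\mathbb R^k$. Its submatrix $\Pi\mathbf B(p)$ has rank $|\mathcal C|-e(p)\ge|\mathcal C|-e$. So throughout $\mathcal M\times\mathbb R^k$ we have $e(p)=e$, and (12) has an $e$-dimensional solution set.

For $p\in\mathcal M$, the connected manifold $\Psi_p(c+L)$ contains the closed manifold $\mathcal M$ and has the same dimension. The two are therefore equal, which proves (a). Solvability of (12) gives $\Psi_p(\mathbf H(p)\theta)\in\Psi_p(c+L)$, which proves (b).

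Finally, $\mathcal B$ is an affine bundle of rank $e$ over $\mathcal M\times\mathbb R^k$. It is thus a connected analytic manifold of dimension $l+k$, and $Z_0$ is open in it. Since $P$ vanishes on $Z_0$, (c) follows. ∎

### A.3 Proof of Theorem 1

Suppose the set is not null, and fix any $\theta\in\mathbb R^k$. By Lemma 1(b), the best response map sends $\mathcal M$ into itself. Its range lies in a compact subset of $\mathcal M$, because $\mathcal M$ is closed in $\Delta$. By Lemma 1(a), Brouwer's theorem applies on a large ball and gives an equilibrium $(p,V)$ with $p\in\mathcal M$.

Then $\mathbf H(p)\theta+\mathbf B(p)V=\log p\in c+L$. So $(p,V,\theta)\in\mathcal B$, and $P(p,V,\theta)=0$ by Lemma 1(c). ∎

### A.4 Proof of Theorem 2 and Corollary 1

Suppose the conclusion fails, and take $c$, $L$ and $\mathcal M$ from Lemma 1. Since $\Psi_p(0)=p^0$, part (b) gives $p^0\in\mathcal M$, and we may take $c=\log p^0$.

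A superscript "sym" denotes the symmetric elements of a set. We show that $\mathbb L^{\rm sym}\subset L$. Then every triple $(p,V,\theta)$ with $p$ and $V$ symmetric belongs to $\mathcal B$, and Lemma 1(c) contradicts the hypothesis on $P$.

Call $p$ *separating* if, for each $i$, the rows of $\mathbf A^i(p)$ differ across classes. By Lemma 1, $\mathcal M^{\rm sym}$ is the image of the affine space $c+(L\cap\mathbb L^{\rm sym})$ under the analytic map $\Psi_{p^0}$, and it contains every $p^\theta$. Assumption 4 and analyticity then imply that separating profiles are dense in $\mathcal M^{\rm sym}$. Fix a separating $p\in\mathcal M^{\rm sym}$.

**Step 1: an expansion.** A *group* is a set of players who share intercepts: a single player in case (H), and all players in case (S). Starting from any $\theta$, add $\log\varepsilon_{g,d}$ to the intercept of group $g$ for each action $d\ge1$. Let $q(\theta,\varepsilon)$ be the best response to $p$, and let $V(\theta,\varepsilon)$ be its value. By Lemma 1(b), $q(\theta,\varepsilon)\in\mathcal M^{\rm sym}$ for $\varepsilon>0$.

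In (10), the term for action $d\ge1$ is now multiplied by $\varepsilon_{g,d}$. By the implicit function theorem, $q$ and $V$ extend analytically to $\varepsilon=0$, where $V_j=(\mathbf I-\beta\mathbf F_0^j)^{-1}\mathbf H^j_0\theta$. Let a dot denote the derivative in $\varepsilon_{g,1}$ at $\varepsilon=0$. For $j\in g$,

$$\dot V_j=(\mathbf I-\beta\mathbf F^j_0(p))^{-1}a_j,\qquad \dot q_j(1|\cdot)=-\dot q_j(0|\cdot)=a_j,\qquad a_j=\exp(\mathbf A^j(p)\theta). \tag{13}$$

All other components of $\dot V$ and $\dot q$ vanish.

Exponentials of distinct linear forms are linearly independent. Since $p$ is separating, the vectors $(a_j)_{j\in g}$ span all symmetric functions on the cells of $g$ as $\theta$ varies.

**Step 2: $L$ contains $\mathbf B(p)\mathbb V^{\rm sym}$.** Let $\mu\in L^\perp$. Since $\log q(\theta,\varepsilon)\in c+L$, the function $\mu^\top\mathbf B(p)V(\theta,\varepsilon)$ is affine in $\log\varepsilon$. It is bounded near $\varepsilon=0$, so it is constant in $\varepsilon$. Hence $\mu^\top\mathbf B(p)\dot V=0$ for every $g$ and $\theta$.

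By Step 1, these vectors $\dot V$ span $\mathbb V^{\rm sym}$, because the operators $(\mathbf I-\beta\mathbf F_0^j)^{-1}$ together act bijectively on that space. Thus $\mathbf B(p)\mathbb V^{\rm sym}\subset L$. By density and continuity, this inclusion holds for every profile in $\mathcal M^{\rm sym}$.

**Step 3: $L$ contains $\mathbb L^{\rm sym}$.** Fix $V\in\mathbb V^{\rm sym}$. By Step 2, $\mathbf B(q(\theta,\varepsilon))V\in L$, so its derivative in $\varepsilon_{g,1}$ at zero lies in $L$. This derivative is linear in $(a_j)_{j\in g}$. By Step 1, we may replace $(a_j)_{j\in g}$ by the indicator of any class in $g$.

In case (H), fix $(i,x_0,d_0)$ and take $g=\{j\}$ with $j\ne i$. Let $V_i(x)=\varphi(\omega_i)\chi(\omega_j)$, and set the other players' values to zero. Using the indicator of $(j,x_0)$, we find that $L$ contains the vector whose only nonzero entries are

$$(i,x_0,d)\longmapsto(\mathbf f^i_d\varphi)(\omega_{0i})\cdot\big((\mathbf f^j_1-\mathbf f^j_0)\chi\big)(\omega_{0j}).$$

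By Assumption 3, we can choose $\chi$ to make the second factor one and $\varphi$ to make the first factor $1\{d=d_0\}$. So $L$ contains every unit vector.

In case (S), take $V_i(x)=\varphi(\omega_i)\sum_{j\ne i}\chi(\omega_j)$ for all $i$. Fix an orbit $O$ of states under permutations of the players. Let $n_b$ be the number of players with own state $b$ in $O$. For $n_b\ge1$, use the class $\{(j,x):x\in O,\ \omega_j=b\}$ and choose $\chi$ with $((\mathbf f_1-\mathbf f_0)\chi)(b)=1$. Then $L$ contains

$$(i,x,d)\longmapsto1\{x\in O\}\,(\mathbf f_d\varphi)(\omega_i)\,\big(n_b-1\{\omega_i=b\}\big).$$

The last factor sums over $b$ to $N-1\ne0$. Taking linear combinations, we may therefore replace it first by $1$ and then by $1\{\omega_i=b\}$. Choosing $\varphi$ with $(\mathbf f_d\varphi)(b)=1\{d=d_0\}$ gives the indicator of an arbitrary class and action. These indicators span $\mathbb L^{\rm sym}$, which proves Theorem 2.

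For Corollary 1, apply Theorem 2 to a minor of maximal rank of each of the countably many matrices $\mathbf M_n$. For almost every $\theta$, every equilibrium gives each $\mathbf M_n$ its maximal rank over $\Delta$. These ranks depend only on the transition primitives, and by (5) they determine the horizon. ∎

### A.5 Proof of Proposition 1

The left side of (7) is the kernel of a matrix that is polynomial in $p$. It always contains the right side, so (7) is a maximal rank condition. Let $P$ be the product, over $(i,t,z)$, of $\det\mathbf Q$ and the sum of the squared minors that express this condition.

It suffices to find a symmetric profile at which $P\ne0$. The profile may have negative entries, provided each player's entries sum to one in each state. Indeed, a polynomial that vanishes on $\Delta^{\rm sym}$ vanishes on its affine hull.

In case (S), use the same $S_j$ and $d_j(\cdot)$ for all players. Let $m(x)$ be the number of players $j$ with $\omega_j\in S_j$. For constants $\tau,\eta>0$, define a symmetric profile as follows.

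- If $\omega_j\notin S_j$, player $j$ puts weight one on action $0$.
- If $\omega_j\in S_j$, player $j$ puts weight $\tau\eta^{m(x)-1}$ on $d_j(\omega_j)$ and the remaining weight on action $0$.

Fix $i$, and put $\mathbf R=\bigotimes_{j\ne i}\mathbf R_j$. Let $\sigma=\sigma(y)$ be the number of rivals with $\omega_j\in S_j$. Divide row $y$ of every block of $\mathbf Q$ by $(\tau\eta^{\sigma-1})^\sigma$. The divisor does not depend on $\omega_i$, so this affects neither condition in Definition 2.

As $\tau\to\infty$, the rescaled row $y$ of block $\omega_i$ converges to

$$\eta^{\sigma(y)\,1\{\omega_i\in S_i\}}\ \mathbf R(y,\cdot).$$

Since $\mathbf R$ is nonsingular, $\mathbf Q$ is nonsingular for large $\tau$.

For $W\in J_i\otimes\mathbb R^{\Omega_{-i}}$, define $W_y(\omega_i)=\mathbf R(y,\cdot)W(\omega_i,\cdot)$. The map $W\mapsto(W_y)_y$ is a bijection onto $J_i^{\Omega_{-i}}$. Let $\mathbf D_\eta$ be diagonal, with entries $\eta$ on $S_i$ and $1$ elsewhere. In the limit, the condition on the left side of (7) becomes

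$$\mathbf D_\eta^{\sigma(y)}W_y\in K_i\qquad\text{for all }y. \tag{14}$$

The map $\tilde{\mathbf f}^i\mathbf D_0$ is injective on $J_i$. To see this, suppose that $g\in K_i$ and $\mathbf D_0\mathbf f_0^ig\in K_i$. The latter function vanishes on $S_i$, so it is zero by Assumption 5(b). Then $g=0$ by (6).

We can thus fix $\eta>0$ so small that $\tilde{\mathbf f}^i\mathbf D_\eta^\sigma$ is injective on $J_i$ for all $i$ and $\sigma=1,\dots,N-1$. Condition (14) then says that $W_y=0$ when $\sigma(y)\ge1$, and that $W_y\in J_i\cap K_i$ when $\sigma(y)=0$.

The number of $y$ with $\sigma(y)=0$ is $\prod_{j\ne i}(|\Omega_j|-|S_j|)=\dim K_{-i}$. So the limiting kernel has the dimension of the right side of (7). For large $\tau$ the kernel can have no larger dimension, and (7) follows. ∎

### A.6 Proof of Proposition 2 and Theorem 3

Let $\mathbf Q_t$ collect the matrices $\mathbf Q$ over $z$ at date $t$. Then

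$$\mathbf F_{d,t}=\mathbf Q_t(\mathbf G_t\otimes\mathbf f^i_d\otimes\mathbf I).$$

Both $\mathbf Q_t$ and $\mathbf G_t$ are nonsingular. Hence

$$\ker\tilde{\mathbf F}_t=\mathbb R^{\mathcal Z}\otimes K_i\otimes\mathbb R^{\Omega_{-i}}, \tag{15}$$

which is (8) for $n=1$.

Suppose that (8) holds for $n$, and let $g\in\ker\mathbf M_n$. On functions whose rival factor lies in $K_{-i}$, each $\mathbf Q_t$ acts as $\bigotimes_{j\ne i}\mathbf f^j_0$. Moreover, $(\mathbf f_0^j)^sI^j_{n-1}\subset K_j$ for $s\le n-2$. Therefore

$$\mathbf F_{0,\bar t-n+1}\cdots\mathbf F_{0,\bar t}\,g=\mathbf Q_{\bar t-n+1}W,\qquad W=\Big(\mathbf G_{\bar t-n+1}\cdots\mathbf G_{\bar t}\otimes(\mathbf f^i_0)^n\otimes\bigotimes_{j\ne i}(\mathbf f^j_0)^{n-1}\Big)g.$$

Here $W\in\mathbb R^{\mathcal Z}\otimes J_i\otimes\mathbb R^{\Omega_{-i}}$. By (15) and (7), $g\in\ker\mathbf M_{n+1}$ if and only if

$$W\in\mathbb R^{\mathcal Z}\otimes(J_i\cap K_i)\otimes K_{-i}.$$

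By (6), $(\mathbf f_0^i)^n$ is injective on $I^i_n$, and $(\mathbf f_0^j)^{n-1}$ is injective on $I^j_{n-1}$. Under a tensor product of injective maps, the preimage of a tensor product of subspaces is the tensor product of the preimages. The preimages here are $\mathbb R^{\mathcal Z}$, $I^i_{n+1}$ and the spaces $I^j_n$. This proves (8) for $n+1$, and hence Proposition 2.

By Proposition 1 and Theorem 2, every equilibrium is responsive for almost every $\theta$. The factors in (8) are nonzero and decrease with $n$. So (5) holds if and only if $I^i_\rho=I^i_{\rho+1}$ and $I^j_{\rho-1}=I^j_\rho$ for all $j\ne i$. These conditions say that $\rho\ge\rho_i$ and $\rho\ge1+\rho_j$ for all $j\ne i$, which proves Theorem 3. ∎

### A.7 Separation in the examples

Under (9), action 0 pays zero, so $\mathbf A^i(p)=\mathbf H^i_1(p)$. States that differ in $(t,z,\omega_i)$ are separated by $b_i$.

For the remaining pairs, evaluate $p^\theta$ at $\delta=0$ and $\alpha_j=\log\varepsilon_j$. As in (13), $p_j^\theta(1|x)=\varepsilon_j\exp(b_j^\top\gamma)+O(|\varepsilon|^2)$. The expectation of $\phi$ is then

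$$\phi(0)+[\phi(1)-\phi(0)]\sum_{j\ne i}\varepsilon_j\exp\big(b_j(t,z,\omega_j)^\top\gamma\big)+O(|\varepsilon|^2).$$

View the first-order term as a function of $(\varepsilon,\gamma)$. By linear independence of exponentials, it determines $\omega_{-i}$ in case (H), and it determines $\omega_{-i}$ up to order in case (S). Assumption 4 follows.

In Example 2, take $\theta=0$, so that $p^\theta=p^0$. The column of $\mathbf A^i(p^0)$ for $\gamma$ is $\beta\tilde{\mathbf F}(\mathbf I-\beta\mathbf F_0)^{-1}\pi$. The inverse acts bijectively on functions that are symmetric in the rivals. It therefore suffices to show that rows of $\tilde{\mathbf F}$ from different classes act differently on such functions, since each pair of classes then excludes one hyperplane of profit functions.

A row is the product of three factors: $\mathbf G(\cdot|z)$, the nonzero vector $\tilde{\mathbf f}(\cdot|\omega_i)$, and the law of the unordered list of next-period rival states. The first and third are probability vectors, so equal rows have equal factors.

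The first factor determines $z$, because $\mathbf G$ is nonsingular. The support of the second determines $\omega_i$. The generating function of the third is a product of linear forms, one for each rival, given by the rows of $(\mathbf f_0+\mathbf f_1)/2$. These rows have distinct supports, so unique factorization determines the unordered list of current rival states. ∎

### A.8 Proof of Proposition 3

Clearly (ii) implies (i). Assume (i), fix a player, and put $g_s=V^{(s+1)}-V^{(s)}$. Subtracting consecutive equations gives $g_s=\beta'\mathbf F_dg_{s+1}$ for all $d$ and $s=0,\dots,\rho-1$. Hence $g_\rho\in\ker\mathbf M_\rho$.

By (8), $\ker\mathbf M_\rho=\ker\mathbf M_{\rho+1}$. This space is therefore invariant under $\mathbf F_0$, and it is contained in $\ker\tilde{\mathbf F}$. It follows that $g=(\mathbf I-\beta'\mathbf F_0)^{-1}g_\rho$ lies in $\ker\tilde{\mathbf F}$.

Put $V'=V^{(\rho+1)}-g$. For every $d$,

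$$\beta'\mathbf F_dV'-V'=\beta'\mathbf F_dV^{(\rho+1)}-V^{(\rho+1)}+g_\rho=\beta'\mathbf F_dV^{(\rho+1)}-V^{(\rho)}.$$

The equation for $s=\rho$ in (i) now shows that $(p,V')$ satisfies (1) at $(\theta',\beta')$. ∎
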